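# The Exact Cost of Random Compression for Multivariate Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary series $x_t\in\mathbb R^D$, $t=1,\dots,T$, is compressed along time by the sparse random sign operator of Chang and Sangrey (2020), which draws columns until every observation has been used. We ask how well the density can be estimated from the compressed data, and we find the minimax risk together with its constant. Let $\rho$ be the compression ratio. If $\rho$ stays below one, the data can be recovered exactly. If $\rho$ stays above one and is $o(\log T)$, the minimax integrated squared error for the marginal density is asymptotic to $Q\{2v(\rho-1)/(e\log T)\}^{\beta}$. Here $v$ bounds the covariance, and $\beta$ and $Q$ are the order and size of the smoothness class. Once $\rho$ reaches order $\log T$, no estimator is uniformly consistent. Neither the rate nor the constant depends on $D$. For the joint density of $p$ consecutive observations, an explicit constant $\kappa_p>1$ replaces $e/2$. The optimal estimator targets only those observations that the operator happens to use unusually often. It strictly outperforms every estimator based on a Gaussian matrix of the same size.

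**Keywords:** deconvolution, density estimation, exact minimax risk, random compression, sparse random matrices

## 1 Introduction

Replacing a long sample by random linear combinations of its observations is a common way to save storage or protect privacy. Regression coefficients and principal components survive this operation (Zhou et al., 2007, 2009). Densities are more fragile, because low-dimensional projections look Gaussian (Diaconis and Freedman, 1984; Reeves, 2016). This paper determines how much of the density of a time series survives.

Chang and Sangrey (2020) bring random compression to density estimation. Their $T\times K_T$ operator $\Theta_T$ has sparse sign entries, as in Achlioptas (2003), each nonzero with probability $b$. Its distinctive feature is a stopping rule: columns are added until no row is empty. They use the operator in an approximation argument and then fit their model to the raw data $X_T$. That leaves a natural question unasked. How well can the density be estimated from the compressed data $\Theta_T'X_T$?

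The answer depends on $\rho:=bT/\log T$, which approximates $T/K_T$ when $b$ is small. The tuning in their footnote 7, evaluated at their target accuracy $\sqrt{\log(T)/T}$, makes $\rho$ converge to a constant. We show that nothing is lost when this constant is below one. When it is above one, the minimax risk for the density of $p$ consecutive observations is

$$
(1+o_P(1))\;Q\left(\frac{v(\rho-1)}{\kappa_p\log T}\right)^{\beta},\qquad \kappa_1=\frac e2,\quad \kappa_2\approx1.202 .
$$

Thus compressing by one percent turns a polynomial rate into a logarithmic one. The formula holds for dependent data, needs only two moments, and remains valid as long as $\rho=o(\log T)$.

To see where $e/2$ comes from, consider an observation that appears in $y\log T$ columns. It can be reconstructed up to noise of variance $v(\rho-1)/y$. The stopping rule makes $y=1$ typical, but about $T^{y(1-\log y)}$ observations attain a given $y\in(1,e)$. Deconvolving those observations reveals all frequencies $u$ with $|u|^2v(\rho-1)<y^2(1-\log y)\log T$. The right-hand side is largest at $y=\sqrt e$, where $y^2(1-\log y)=e/2$. The main work is to prove that no other use of the compressed data does better.

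The closest literature concerns empirical Bayes estimation of the law of i.i.d. scalar coefficients in a noisy linear model. Mukherjee et al. (2023) prove consistency when there are at least as many equations as unknowns. Fan et al. (2023) allow fewer equations, using test vectors that approximately isolate single coefficients. Fan et al. (2026) show that a moment method needs only a sub-linear number of equations, and they give a matching lower bound on that number. Our problem has no added noise to support a lower bound, the unknowns are dependent, and higher moments need not exist. We also determine the risk itself. To our knowledge, no exact minimax constant was previously known for estimating a density from fewer random linear combinations than observations.

Several of our ingredients have earlier sources. That random linear mixing acts on each input like additive noise is familiar in communication theory (Tse and Hanly, 1999; Guo and Verdú, 2005). El Karoui and Purdom (2018) use a similar idea to deconvolve regression residuals. Logarithmic rates for ordinary Gaussian deconvolution are due to Carroll and Hall (1988) and Fan (1991), and exact constants to Efromovich (1997) and Butucea and Tsybakov (2008). We borrow the high-frequency perturbation of a heavy-tailed density from that literature. From Chang and Sangrey (2020) we use only the definition of the operator.

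Section 2 specifies the processes we allow. Section 3 studies the operator. Section 4 gives the minimax risk, and Section 5 gives an estimator that attains it. Section 6 concludes. All proofs are in the appendices.

## 2 Data Generating Process

Fix integers $D,p\ge1$ and constants $\beta,Q,v,\nu>0$. For $h\in L^2(\mathbb R^{pD})$ with Fourier transform $\mathcal Fh$, write $\|h\|$ for its $L^2$-norm and

$$
\|h\|_{>r}^2:=(2\pi)^{-pD}\int_{|u|>r}|\mathcal Fh(u)|^2\,du .
$$

**Definition 1** (Data Generating Process)**.** The class $\mathcal P$ consists of the strictly stationary processes in $\mathbb R^D$ with the following properties.

1. $\operatorname{Cov}(x_t)\preceq vI_D$.
2. $|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le\nu e^{-j/\nu}$ for all $j\ge1$, $E\in\sigma(x_t:t\le0)$, and $F\in\sigma(x_t:t\ge j)$.
3. $(x_1,\dots,x_p)$ has a density $f$ with $\|f\|_{>r}^2\le Qr^{-2\beta}$ for all $r>0$.

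The first two conditions correspond to the covariance bound and the geometric ergodicity in Chang and Sangrey (2020). The third places $f$ in a Besov ball of smoothness $\beta$. Our target is $f$. For $p=1$ it is the marginal density. For $p=2$ and Markov data, it determines the transition density.

We require that Gaussian white noise lie strictly inside the class.

**Assumption 1.** *We have $\nu\ge2p$, and the density $\phi$ of $N(0,vI_{pD})$ satisfies $\sup_{r>0}r^{2\beta}\|\phi\|_{>r}^2<Q$.*

Throughout, $X_T$ is the $T\times D$ matrix with rows $x_t'$, and $\ell:=\log T$. "With high probability" means with probability tending to one. Constants $c,C>0$ may change from line to line, but they depend neither on $T$ nor on the process in $\mathcal P$.

## 3 The Compressed Data

### 3.1 Setting up the Operator

**Definition 2** ($\Theta_T$ Operator; Chang and Sangrey, 2020)**.** Let $b=b_T\in(0,1)$. Let $\theta_{tk}$, for $t\le T$ and $k\ge1$, be i.i.d. and independent of the data. Each equals $0$ with probability $1-b$ and $\pm1$ with probability $b/2$ each. Let $K_T$ be the least $K$ such that every row has a nonzero entry among the first $K$ columns. These $K_T$ columns form $\Theta_T$.

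The statistician observes $\Theta_T$ and $y_k:=\sum_t\theta_{tk}x_t$ for $k\le K_T$. Define

$$
\rho:=bT/\ell,\qquad \tau:=bT-\ell=(\rho-1)\ell,\qquad K_\pm:=\lceil(\ell\pm\sqrt\ell)/b\rceil .
$$

Since $\Pr(K_T\le K)=(1-(1-b)^K)^T$, we have

$$
\Pr(K_T>K_+)\le e^{-\sqrt\ell},\qquad\text{and}\qquad \Pr(K_T<K_-)\to0\ \text{ if } b\le T^{-1/2}. \tag{1}
$$

We can therefore build estimators from the first $K_-$ columns and prove lower bounds for the first $K_+$ columns.

### 3.2 Recovering the Data

**Theorem 1** (Lossless Regime)**.** *If $\limsup\rho<1$, then with high probability $\Theta_T$ has rank $T$, so that $\Theta_T'X_T$ determines $X_T$.*

This is a hitting-time result of the kind that Addario-Berry and Eslava (2014) prove for square matrices. The rectangular case needs only a first-moment argument. The rest of the paper concerns $\liminf\rho>1$, where the operator does compress.

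### 3.3 Isolating a Single Observation

The next two lemmas concern an $n\times K$ matrix $\Theta$ of i.i.d. entries as in Definition 2, with deterministic dimensions satisfying

$$
cT\le n\le T,\qquad bK=\ell+O(\sqrt\ell),\qquad K/n\to\alpha\in[0,1),\qquad bT\le\ell^4. \tag{2}
$$

Form the bipartite graph that joins row $t$ to column $k$ when $\theta_{tk}\ne0$. Let $d_t$ be the degree of row $t$. Fix an integer $m\ge1$. The *ball* of $t$ is the subgraph induced by the vertices within distance $2m$ of $t$.

**Definition 3** (Regular and Separated Rows)**.** Row $t$ is *regular* if $\ell/2\le d_t\le2\ell$, its ball is a tree, and every other vertex of the ball has degree in the full graph within a factor $1\pm\ell^{-1/4}$ of its mean. The means are $bK$ for rows and $bn$ for columns. A set of regular rows is *separated* if their balls are disjoint and any two rows in the union of the balls, other than two centers, have time indices at least $\ell^2$ apart.

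**Lemma 1** (Isolating an Observation)**.** *Assume (2).*

*(a) For every regular row $t$, the column space of $\Theta$ contains an explicit vector $w=w^{(t)}$, supported in the ball of $t$, such that*

$$
w_t=1,\qquad \max_{s\ne t}|w_s|\le\frac2\ell,\qquad \sum_{s\ne t}w_s^2=(1-\alpha+\alpha^m+o(1))\frac{bn}{d_t}.
$$

*(b) Fix $p$ rows and condition on any values in $[\ell/2,2\ell]$ for their degrees. They are regular and separated with probability $1-o(1)$, uniformly in the rows and the values.*

The vector $\sum_sw_sx_s$ can be computed from the compressed data. It equals $x_t$ plus a sum of many small and nearly independent terms.

### 3.4 Bounding the Inverse Gram Matrix

For the lower bound, we must show that non-local combinations of columns do no better. Some columns have far fewer entries than average, and the bound has to cover all of them for every $\alpha<1$.

**Lemma 2** (Bounding the Inverse Gram Matrix)**.** *Assume (2). With high probability, $M:=(\Theta'\Theta)^{-1}$ exists and satisfies*

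$$
\max_kM_{kk}\le\frac C{bn},\qquad \|M\|\le C\ell^2 .
$$

*For each $\delta>0$, the fraction of indices $k$ with $b(n-K)M_{kk}>1+\delta$ tends to zero in probability.*

The idea is that Lemma 1 bounds most leverage scores from below, and these bounds already exhaust the total leverage $K$. Hence they are nearly equalities. That controls the distance from each column to the span of the others.

## 4 Minimax Risk and Convergence Rates

### 4.1 Problem Setup

**Definition 4** (Minimax Risk)**.** For a fixed matrix $\Theta$ with $T$ rows, let

$$
R(\Theta):=\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big\|\hat f(\Theta'X_T)-f\big\|^2 .
$$

The estimator may depend on $\Theta$. Thus $R(\Theta_T)$ is random only through the compression.

Let $\lambda\in(0,1/2]$ be the unique positive root of $(2\lambda-1)e^\lambda=1/p-1$, and set

$$
\gamma:=p\lambda e^\lambda,\qquad \kappa_p:=p\lambda e^{2\lambda},\qquad \omega_T^2:=\frac{\kappa_p\ell}{v(\rho-1)}=\frac{\kappa_p\ell^2}{v\tau}.
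$$

Let $I(y):=y\log y-y+1$ be the Poisson rate function. The equation for $\lambda$ gives

$$
1-pI(e^\lambda)=\gamma,\qquad 1+p(e^\lambda-1)=2\gamma. \tag{3}
$$

In particular $\gamma<1$. The same equation is the first-order condition showing that $\kappa_p=\max_{y\ge1}y(1-pI(y))$, so $\kappa_p>1$. For $p=1$ we get $\lambda=1/2$, $\gamma=\sqrt e/2$, and $\kappa_1=e/2$.

### 4.2 Bounding the Information

Let $g(x):=\frac2\pi(1+x^2)^{-2}$, a Student density with variance one. Fix a nonzero real Schwartz function $\psi$ with $|\psi|\le g$ and with Fourier transform supported in $[-1,1]$. For $\omega\ge3$, put $\psi_\omega(x):=\psi(x)\cos(\omega x)$. On $\mathbb R^p$, let $G:=g^{\otimes p}$ and $\Psi:=\psi_\omega^{\otimes p}$.

**Lemma 3** (Bounding the Information)**.** *Let $0\le a\le1/2$. Under hypothesis $\pm$, let $\xi_1,\dots,\xi_J$ be i.i.d. with density $G\pm a\Psi$. We observe $W=\sum_jA_j\xi_j+Z$, where $Z$ is an independent standard Gaussian vector and $A=(A_1,\dots,A_J)$ is fixed. Suppose that $A_j'A_j\preceq\operatorname{diag}(q_{j1},\dots,q_{jp})$, with every $q_{ji}\ge q_0>0$. Then the total variation distance between the two laws of $W$ satisfies*

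$$
\mathrm{TV}^2\le C\Big(1+\frac{\|A\|^2}{q_0}\Big)\sum_{j=1}^J\exp\Big(-(\omega-2)^2\sum_{i=1}^p\frac1{q_{ji}}\Big),
$$

*where $C$ depends only on $p$ and $\psi$.*

All of the $\xi_j$ share the same noise, yet their squared contributions add almost as if each had its own. Replacing the $\xi_j$ one at a time would add the unsquared contributions and lose a factor of two in $\omega^2$.

To apply the lemma to noiseless data, we use a process that is Gaussian at most dates. Those dates supply $Z$.

**Proposition 2** (Indistinguishable Processes)**.** *Let Assumption 1 hold, and suppose $\liminf\rho>1$ and $\rho=o(\log T)$. For each $\epsilon>0$ and all large $T$, there are $P^\pm\in\mathcal P$, not depending on $\Theta_T$, whose densities satisfy*

$$
\|f^+-f^-\|^2\ge4(1-\epsilon)Q\omega_T^{-2\beta}.
$$

*Conditionally on $\Theta_T$, the total variation distance between their laws of $\Theta_T'X_T$ tends to zero in probability. For $p=1$, both processes are i.i.d.*

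### 4.3 The Exact Risk

**Theorem 3** (Exact Minimax Risk)**.** *Let Assumption 1 hold, and suppose $\liminf\rho>1$ and $\rho=o(\log T)$. Then*

$$
R(\Theta_T)=(1+o_P(1))\;Q\left(\frac{v(\rho-1)}{\kappa_p\log T}\right)^\beta .
$$

The processes in Proposition 2 are chosen before the operator is drawn. Tolerating a fixed probability of an unlucky compression therefore does not improve the result.

For $p=2$, the two processes share the same marginal density $f_1$. The lower bound then also applies to the conditional density $q$ of $x_t$ given $x_{t-1}$, under the loss $\iint f_1(x)^2(\hat q(y|x)-q(y|x))^2\,dx\,dy$. We do not claim a matching constant for that loss.

**Theorem 4** (Failure of Consistency)**.** *Let Assumption 1 hold. If $\liminf\rho/\log T>0$, then $R(\Theta_T)\ge c$ with high probability.*

Uniform consistency thus requires $K_T\gg T/\log T$. In particular, it fails for fixed $b$, where $K_T$ is of order $\log T$.

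The last result shows that the constant is specific to this operator.

**Theorem 5** (Comparison with Gaussian Compression)**.** *Under the conditions of Theorem 3, let $\Theta^{\mathrm G}$ be a $T\times K$ matrix of independent standard Gaussians with $K\sim T/\rho$. Then*

$$
R(\Theta^{\mathrm G})\ge(\kappa_p^\beta-o_P(1))\,R(\Theta_T).
$$

A Gaussian matrix measures all observations almost equally well. The stopped operator measures a few of them noticeably better. Because the risk depends only logarithmically on the number of observations used, those few are enough.

## 5 Estimation Strategy

Algorithm 1 uses the first $K_-$ columns. It needs $v$ and a tolerance $\epsilon\in(0,1/4)$, but not $\beta$, $Q$, or $\nu$. Let $m$ be the least positive integer with $\rho^{-m}\le\epsilon(1-1/\rho)$. Any undefined average or ratio is set to zero.

The noise to be removed consists of other observations, so its law is unknown. Step 2 learns it by comparing columns whose numbers of positive entries differ by one.

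**Algorithm 1** Deconvolution on Heavily Used Observations

1. **Select blocks.** Let $\mathcal I$ be the set of multiples $t$ of $p$ for which rows $t+1,\dots,t+p$ all have degree $d:=\lfloor e^\lambda\ell\rfloor$ and are regular and separated. For these rows, compute $z_{t+j}:=\sum_sw^{(t+j)}_sx_s$.

2. **Estimate the marginal characteristic function near zero.** Let $J_0:=\lfloor bT/2\rfloor$. Keep the columns whose nonzero entries are at least $\ell^2$ apart in time. For $r\in\{0,1\}$, let $\mathcal C_r$ contain those with exactly $J_0+r$ positive and $J_0$ negative entries. Set
$$
\hat\varphi(a):=\frac{|\mathcal C_1|^{-1}\sum_{k\in\mathcal C_1}e^{ia'y_k}}{|\mathcal C_0|^{-1}\sum_{k\in\mathcal C_0}e^{ia'y_k}} .
$$

3. **Deconvolve.** For $u=(u_1,\dots,u_p)\in\mathbb R^{pD}$, set
$$
U_t(u):=\exp\Big(i\sum_{j=1}^pu_j'z_{t+j}\Big),\qquad \hat N_t(u):=\prod_{j=1}^p\prod_{s\ne t+j}\hat\varphi\big(w_s^{(t+j)}u_j\big).
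$$
Let $\hat\Phi(u)$ be the projection of $|\mathcal I|^{-1}\sum_{t\in\mathcal I}U_t(u)/\hat N_t(u)$ onto the unit disc.

4. **Invert.** Return $\hat f(x):=(2\pi)^{-pD}\int_{|u|^2\le(1-2\epsilon)\omega_T^2}e^{-iu'x}\hat\Phi(u)\,du$.

**Proposition 6** (Risk of the Estimator)**.** *Suppose $\liminf\rho>1$ and $\rho=o(\log T)$. With high probability with respect to $\Theta_T$,*

$$
\sup_{P\in\mathcal P}\mathbb E_P\|\hat f-f\|^2\le(1-2\epsilon)^{-\beta}Q\omega_T^{-2\beta}+T^{-c}.
$$

## 6 Conclusion

The stopped sparse sign operator loses nothing when $\rho$ stays below one. It permits a logarithmic rate, with an explicit constant, when $\rho$ stays above one and is $o(\log T)$. Beyond that range it permits no uniformly consistent estimator. Our results do not cover the window $\rho\to1$.

The operator's uneven use of the observations makes it better than Gaussian compression. Both are much worse than keeping $K$ consecutive raw observations, for which a spectral cutoff estimator has risk $O(K^{-2\beta/(2\beta+pD)})$.

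## Appendix A Properties of the Operator

In all three appendices we pass to subsequences, so that $\rho$ converges in $[0,\infty]$. Under (2), Chernoff's bound shows that with high probability all row degrees are at most $6\ell$ and all column degrees are at most $\ell^5$.

### A.1 Lossless Regime (Theorem 1)

*Proof.* It suffices to prove full row rank modulo 2. By (1), we may assume $K_-\le K_T\le K_+$. Also $K_-\ge(1+\epsilon)T$ for some $\epsilon>0$. We bound the expected number of sets of $j\ge1$ rows that sum to zero modulo 2.

Let $j\le\sqrt T$ and fix such a set. None of the first $K_-$ columns has exactly one nonzero entry in these rows. Let $B$ count the nonzero entries of these rows that lie in columns $k\le K_+$ containing at least two of them. No row of $\Theta_T$ is empty, so $B\ge j$.

Put $x=bj$ and $z=T^{1/5}$. Each of the first $K_-$ columns contributes a factor of at most $e^{-x}+(xz)^2$ to the expectation of $z^B$ on this event. Each remaining column contributes at most $1+(xz)^2$. By Markov's inequality, the probability is at most

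$$
z^{-j}\exp(-xK_-+2x^2z^2K_+)\le\big(T^{-6/5}e^{\sqrt\ell+o(1)}\big)^j .
$$

Multiplying by $T^j$ and summing over $j$ gives $o(1)$.

For $j>\sqrt T$, use only the first $K_-$ columns. The probability is at most $e^{-K_-\chi(bj)}$, where $\chi(x):=-\log\{(1+e^{-2x})/2\}$. This function is increasing and concave, with $\chi(0)=0$, $\chi'(0)=1$, and $\chi(\infty)=\log2$. Hence $K_-\chi(bj)\ge\min(0.8j\ell,cT)$. For $j\le\delta T$,

$$
\log\binom Tj\le\min\{j(1+\ell/2),\ \delta T\log(e/\delta)\},
$$

so these terms sum to $o(1)$ when $\delta$ is small. For $j>\delta T$, concavity gives

$$
K_-\chi(bj)\ge(1+\epsilon)T\,\chi\Big(\frac{\delta bK_-}{1+\epsilon}\Big)=(1+\epsilon-o(1))\,T\log2 ,
$$

and there are at most $2^T$ sets. □

### A.2 Isolating an Observation (Lemma 1)

*Proof.* (a) For a vertex in the ball, let $\operatorname{sg}(\cdot)$ be the product of the entries along its path from $t$. Give a column $k$ at distance $2j-1$, for $1\le j\le m$, the coefficient $\operatorname{sg}(k)d_t^{-1}(-bn)^{1-j}$. Let $w$ be the resulting combination of columns. Then $w_t=1$.

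A row $s$ at distance $2j<2m$ has one parent and $d_s-1$ children, so

$$
w_s=\operatorname{sg}(s)\,d_t^{-1}(-bn)^{1-j}\Big(1-\frac{d_s-1}{bn}\Big).
$$

The last factor is $1-\alpha+o(1)$ and lies in $[0,1]$. At distance $2m$ it is replaced by one. Hence $|w_s|\le2/\ell$.

There are $(1+o(1))\,d_t\,bn\,(b^2nK)^{j-1}$ rows at distance $2j$. Therefore

$$
\frac{d_t}{bn}\sum_{s\ne t}w_s^2\to(1-\alpha)^2\sum_{j=1}^{m-1}\alpha^{j-1}+\alpha^{m-1}=1-\alpha+\alpha^m .
$$

(b) Given the degrees, the neighbor sets of the $p$ centers are independent and uniform. They are disjoint with probability $1-T^{-1+o(1)}$. Explore the balls breadth first, stopping at the first violation of Definition 3. At most $\ell^{O(1)}$ vertices are explored.

At each one, the number of new neighbors is binomial, with mean within $o(1)$ of $bK$ or $bn$. The degree condition therefore fails with probability at most $2e^{-c\sqrt\ell}$. Any other violation requires an extra edge to a discovered vertex, an edge to a row within $\ell^2$ of a discovered row, or edges to two rows within $\ell^2$ of each other. These events have total probability at most $\ell^{O(1)}b+n\ell^2b^2=T^{-1+o(1)}$. A union bound finishes the proof. □

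### A.3 Sparse Quadratic Forms

**Lemma 4.** *Let $bT\le\ell^4$, and let $\xi$ have at most $pT$ i.i.d. entries as in Definition 2. Let $B$ be a fixed symmetric matrix with $|B_{kl}|\le1$ and $\|B\|\le T^{1/20}$. For large $T$, with probability at least $1-T^{-2}$,*

$$
\sum_{k\ne l}|\xi_k\xi_lB_{kl}|\le31 .
$$

*Proof.* Link $k\neq l$ when $|B_{kl}|>T^{-1/10}$. Since $\sum_lB_{kl}^2\le T^{1/10}$, each index has at most $T^{3/10}$ links. The expected number of four-edge forests of links within the support of $\xi$ is at most

$$
C(1+pbT)^4(bT^{3/10})^4=T^{-2.8+o(1)} .
$$

If there is no such forest, at most six indices in the support are linked to another index in the support. Linked pairs then contribute at most $30$. Except with probability $o(T^{-2})$, the support has size at most $\ell^5$. The other pairs then contribute at most $\ell^{10}T^{-1/10}\le1$. □

### A.4 Bounding the Inverse Gram Matrix (Lemma 2)

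*Proof.* **Step 1: leverage scores.** Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the column space. Suppose $\alpha>0$. By Lemma 1(b), all but $o_P(n)$ rows are regular with $d_t\sim\ell$. For such a row, write $\mathcal E=\sum_{s\ne t}w_s^2$ and let $e_t$ be the coordinate vector. Lemma 1(a) gives $\mathcal E\to(1-\alpha+\alpha^m)/\alpha$, so

$$
\Pi_{tt}\le\min_a|e_t-aw|^2=\frac{\mathcal E}{1+\mathcal E}\le1-\alpha+\alpha^m+o(1).
$$

As $m$ is arbitrary, $n^{-1}\sum_t(\Pi_{tt}-1+\alpha)_+\to0$ in probability. This conclusion is trivial when $\alpha=0$. Since $\operatorname{tr}\Pi\ge n-K$, the average negative part also tends to zero. Hence all but $o_P(n)$ rows have $\Pi_{tt}\ge(1-\alpha)/2$.

**Step 2: diagonal entries.** Let $\xi_k$ be column $k$. Define $\Pi^{(k)}$ like $\Pi$, with that column removed, and put $s_k:=\xi_k'\Pi^{(k)}\xi_k$. If every $s_k>0$, then $M$ exists and $M_{kk}=1/s_k$.

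Let $E_k$ be the event that at least $(1-\delta)n$ diagonal entries of $\Pi^{(k)}$ are at least $(1-\alpha)/2$. Since $\Pi^{(k)}\succeq\Pi$, Step 1 shows that all the $E_k$ hold simultaneously with high probability.

Condition on the other columns and suppose $E_k$ holds. The number of nonzero entries of $\xi_k$ in those rows is binomial with mean $\mu\ge(1-\delta)bn$. It is below $\delta\mu$ with probability at most $e^{-\mu I(\delta)}$. Because $\liminf bn/\ell>1$ and $I(0+)=1$, this is $o(1/T)$ for small $\delta$. Lemma 4 controls the off-diagonal part of $s_k$. A union bound now gives $\min_ks_k\ge c\,bn$ with high probability.

Given $\Pi^{(k)}$, the variable $s_k$ has mean at least $b(n-K)$ and variance at most $3bn$. By Chebyshev's inequality, $\Pr\{s_k<b(n-K)/(1+\delta)\}\to0$ for every $\delta>0$. Markov's inequality gives the claim about the fraction of indices.

**Step 3: operator norm.** We track a potential through rank-one updates, in the spirit of Batson et al. (2012). Apply Step 2 to the first $n_0=\lceil(1-\delta)n\rceil$ rows, with $\delta$ small enough that (2) still holds. Condition on these rows and on the conclusion of Step 2. Add the other rows one at a time, and let $M_j$ be the inverse Gram matrix after $j$ additions.

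The $M_j$ decrease, so all their entries are at most one in absolute value. If the next row $\theta$ has degree $d$, then $\theta'M_j\theta\le d^2$.

For an integer $r\ge1$, Jensen's inequality in an eigenbasis of $M_{j+1}\preceq M_j$ gives $\operatorname{tr}M_{j+1}^r\le\operatorname{tr}(M_{j+1}M_j^{r-1})$. By the Sherman–Morrison formula,

$$
\operatorname{tr}M_{j+1}^r\le\operatorname{tr}M_j^r-\frac{\theta'M_j^{r+1}\theta}{1+d^2}.
$$

By symmetry, $\mathbb E[\theta\theta'/(1+d^2)]=\varsigma I_K$, where $\varsigma=K^{-1}\mathbb E[d/(1+d^2)]\ge c/(T\ell)$. Summing over $J$ steps and using monotonicity,

$$
J\varsigma\,\mathbb E\operatorname{tr}M_{j+J}^{r+1}\le\mathbb E\operatorname{tr}M_j^r .
$$

Use $r_0=\lceil\ell\rceil$ rounds of $J=\lfloor(n-n_0)/r_0\rfloor$ rows, raising $r$ by one in each round. Since $J\varsigma\ge c\ell^{-2}$ and $\operatorname{tr}M_0\le T$, we obtain $\mathbb E\operatorname{tr}M^{r_0+1}\le T(C\ell^2)^{r_0}$. Markov's inequality gives $\|M\|\le C\ell^2$ with conditional probability at least $1-1/T$. □

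## Appendix B Lower Bounds

By rescaling the data, we take $v=1$.

### B.1 Bounding the Information (Lemma 3)

*Proof.* **Step 1: one coordinate.** Let $\phi_s$ be the $N(0,s^2)$ density, and set $V(s):=\int(\psi_\omega*\phi_s)^2/(g*\phi_s)$. We have $g*\phi_s(x)\ge c(1+s)^{-4}(1+x^2)^{-2}$. Also $\mathcal F\psi_\omega$ is supported in $\omega-1\le|u|\le\omega+1$. By Plancherel's identity,

$$
\begin{aligned}
V(s)&\le C(1+s)^4\big\|(1-\partial_u^2)\big(\mathcal F\psi_\omega\,e^{-s^2u^2/2}\big)\big\|^2\\
&\le C(1+s)^4(1+s^2\omega)^4e^{-s^2(\omega-1)^2}\le Ce^{-s^2(\omega-2)^2}.
\end{aligned}\tag{4}
$$

The last step uses $(\omega-1)^2-(\omega-2)^2\ge\omega$.

**Step 2: extra observations.** Let $\Lambda_j=\operatorname{diag}(q_{j1},\dots,q_{jp})$. For each $j$, append to $W$ the vector $(\Lambda_j-A_j'A_j)^{1/2}\xi_j$ plus new standard Gaussian noise. This can only increase the total variation distance. We keep the notation $W$ and $Z$ in the enlarged model.

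Its matrices $\tilde A_j$ satisfy $\tilde A_j'\tilde A_j=\Lambda_j$ and $\tilde A'\tilde A\preceq A'A+\Lambda$, where $\Lambda$ is block diagonal with blocks $\Lambda_j$. Thus $P_j:=\tilde A_j\Lambda_j^{-1}\tilde A_j'$ is an orthogonal projection, and

$$
\Big\|\sum_jP_j\Big\|=\big\|\Lambda^{-1/2}\tilde A'\tilde A\Lambda^{-1/2}\big\|\le L:=1+\|A\|^2/q_0 .
$$

**Step 3: interpolation.** For $\zeta\in[-1,1]$, give the $\xi_j$ the density $G_\zeta:=G+\zeta a\Psi\ge G/2$. For a measurable $F$ with $|F|\le1$,

$$
\frac d{d\zeta}\mathbb E_\zeta F(W)=\sum_j\mathbb E_\zeta\Big[F(W)\frac{a\Psi(\xi_j)}{G_\zeta(\xi_j)}\Big].
$$

Put $\xi_j^*:=\xi_j+\Lambda_j^{-1}\tilde A_j'Z$. This is $\xi_j$ plus independent $N(0,\Lambda_j^{-1})$ noise. The difference

$$
W-\tilde A_j\xi_j^*=\sum_{i\ne j}\tilde A_i\xi_i+(I-P_j)Z
$$

is independent of $(\xi_j,\xi_j^*)$. We may therefore replace the $j$th ratio by its conditional expectation $S_j$ given $\xi_j^*$. This is the ratio of $a\Psi$ to $G_\zeta$ after each is convolved with $N(0,\Lambda_j^{-1})$. Hence

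$$
\mathbb E_\zeta S_j=0,\qquad \mathbb E_\zeta S_j^2\le2a^2\prod_iV(q_{ji}^{-1/2}).
$$

**Step 4: variance.** Given $Z$, the $S_j$ are independent. The conditional mean $\mathbb E_\zeta[S_j\mid Z]$ is a centered function of $P_jZ$. Its Hermite component of order $r\ge1$ is therefore represented by a symmetric tensor $h_{jr}$ in the range of $P_j^{\otimes r}$. Since $P_j^{\otimes r}\preceq P_j\otimes I^{\otimes(r-1)}$,

$$
\Big|\sum_jh_{jr}\Big|^2\le\Big\|\sum_jP_j^{\otimes r}\Big\|\sum_j|h_{jr}|^2\le L\sum_j|h_{jr}|^2 .
$$

Summing over $r$ and adding the conditional variances gives $\mathbb E_\zeta(\sum_jS_j)^2\le L\sum_j\mathbb E_\zeta S_j^2$. The Cauchy–Schwarz inequality, (4), and integration over $\zeta$ finish the proof. □

### B.2 Indistinguishable Processes (Proposition 2)

*Proof.* We prove the statement with $1-C\epsilon$ in place of $1-\epsilon$, where $C$ depends only on $\beta$.

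**Step 1: construction.** Let coordinates $2,\dots,D$ be standard Gaussian white noise, independent of the first coordinate. They carry no information about the hypothesis.

For the first coordinate, draw i.i.d. Bernoulli($\eta$) marks indexed by $\mathbb Z$, where $\eta>0$ is a small constant. Call $\{t+1,\dots,t+p\}$ a *block* if its marks are $(1,0,\dots,0)$. Blocks are disjoint, and a given window is a block with probability $\eta_p:=\eta(1-\eta)^{p-1}$. Under $P^\pm$, fill each block independently from $G\pm a\Psi$. Fill all other dates with independent standard Gaussians.

These processes are stationary, and their mixing coefficients vanish at lags of $2p-1$ or more. Mixing coefficients never exceed $1/4$, so condition 2 of Definition 1 holds because $\nu\ge2p$. All moments of $\psi_\omega$ vanish, so $\operatorname{Cov}(x_t)=I_D$.

Integrating out any coordinate annihilates $\Psi$. Hence

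$$
f^\pm=f^0\pm\Delta,\qquad \Delta=a\eta_p\,\Psi\otimes\phi_1^{\otimes p(D-1)} .
$$

Here $f^0$ is a mixture of the Gaussian density, with weight at least $1-2p\eta$, and finitely many fixed product densities whose Fourier transforms decay exponentially. By Assumption 1, for small $\eta$ there is $Q_1<Q$ such that

$$
\|f^0\|_{>r}\le\min\big(\sqrt{Q_1}\,r^{-\beta},\,Ce^{-cr}\big). \tag{5}
$$

**Step 2: smoothness.** Set $\omega:=\omega_T/\{(1-\epsilon)\sqrt p\}$ and $\bar\omega:=(1+\epsilon)\sqrt p\,\omega$. Both tend to infinity because $\rho=o(\ell)$. Choose $a$ so that $\|\Delta\|^2=(1-\epsilon)Q\bar\omega^{-2\beta}$. This gives the required separation. The norm $\|\Psi\|$ does not depend on $\omega$, so $a\to0$.

We bound $r^\beta\|f^\pm\|_{>r}$ using (5) and the triangle inequality.

- For $r\le\sqrt\omega$, it is at most $\sqrt{Q_1}+o(1)$.
- For $\sqrt\omega<r\le\bar\omega$, it is at most $\sqrt{(1-\epsilon)Q}+o(1)$.
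- For $r>\bar\omega$, it is $o(1)$, because $\mathcal F\Psi$ vanishes outside radius $\sqrt p(\omega+1)$ and the other factors of $\Delta$ are Gaussian.

Thus $P^\pm\in\mathcal P$ for large $T$.

**Step 3: reduction to Lemma 3.** By (1), we may give the statistician the first $K=K_+$ columns. Also reveal the marks and the values in any block that is cut by the ends of the sample. These have the same law under both hypotheses. It suffices to show that the conditional total variation distance tends to zero in probability.

Let $S$ be the set of dates in $\{1,\dots,T\}$ outside all blocks, and let $n=|S|$. Almost surely, $n/T\to1-p\eta_p$. Since $bT/\tau$ is bounded, we can choose $\eta$ so small that eventually

$$
b(n-K)\ge(1-\epsilon/2)\tau .
$$

The submatrix $\Theta_S$ then satisfies (2). Put $M=(\Theta_S'\Theta_S)^{-1}$. Subtract the revealed values from the first coordinate of the compressed data, and multiply by $M^{1/2}$. The result is the model of Lemma 3, with $A_j=M^{1/2}\Theta_{B_j}'$ for the complete blocks $B_j$. Lemma 2 and the degree bounds give $\|A\|^2\le\ell^{O(1)}$ with high probability.

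Let $m_k:=(1-\epsilon)\tau M_{kk}$. By Lemma 2, with high probability all $m_k\le C$ and all but $o(K)$ of them are at most one. Condition on such a $\Theta_S$. The rows in the blocks remain i.i.d. For these rows, define

$$
\tilde d_t:=\sum_k\theta_{tk}^2m_k .
$$

Apply Lemma 4 to the $p$ rows of a block, concatenated, and to a constant multiple of $(\mathbf 1_p\mathbf 1_p')\otimes\tau M$. With high probability, every block satisfies $\|(1-\epsilon)\tau A_j'A_j-\operatorname{diag}(\tilde d_t)_{t\in B_j}\|\le C_1$, for a constant $C_1\ge1$. Therefore

$$
A_j'A_j\preceq\operatorname{diag}(q_t)_{t\in B_j},\qquad q_t:=\frac{\tilde d_t+C_1}{(1-\epsilon)\tau}\ge\frac1\tau . \tag{6}
$$

With $\sigma:=(1-\epsilon)\tau(\omega-2)^2$, Lemma 3 gives

$$
\mathrm{TV}^2\le\ell^{O(1)}\sum_j\prod_{t\in B_j}\exp\Big(-\frac\sigma{\tilde d_t+C_1}\Big). \tag{7}
$$

**Step 4: the constant.** For $y>0$, we have $\sigma/y\ge2\sqrt{\sigma\lambda}-\lambda y$. Moreover,

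$$
\mathbb E\,e^{\lambda\tilde d_t}\le\exp\Big(b\sum_k(e^{\lambda m_k}-1)\Big)\le T^{e^\lambda-1+o(1)} .
$$

By (3), the sum in (7) has expectation at most

$$
T^{1+p(e^\lambda-1)+o(1)}e^{-2p\sqrt{\sigma\lambda}}=T^{2\gamma+o(1)}e^{-2p\sqrt{\sigma\lambda}} .
$$

Our choice of $\omega$ gives $\sigma\sim\lambda e^{2\lambda}\ell^2/(1-\epsilon)$, so $p\sqrt{\sigma\lambda}\sim\gamma\ell/\sqrt{1-\epsilon}$. The expectation is therefore at most $T^{-c}$, and Markov's inequality finishes the proof. □

We convert such a pair into a risk bound in the usual way. Every $\hat f$ satisfies $\|\hat f-f^+\|^2+\|\hat f-f^-\|^2\ge2\|\Delta\|^2$. Hence

$$
R(\Theta)\ge(1-\mathrm{TV})\,\|\Delta\|^2 . \tag{8}
$$

### B.3 Failure of Consistency (Theorem 4)

*Proof.* Use the construction of B.2 with a large fixed $\omega$ and then a small fixed $a>0$. By (5), $P^\pm\in\mathcal P$. The norm $\|\Delta\|$ is a positive constant. With high probability, all row degrees in the first $K=K_+$ columns are at most $6\ell$.

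We claim that, with high probability, $A_j'A_j\preceq(C/\ell)I_p$ for all $j$. If $bT\le\ell^4$, this follows from (6), since $\tilde d_t\le C\ell$ and $\tau\ge c\ell^2$.

If $bT>\ell^4$, we use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $B$ and with total mean at least $\mu I_K$, has an eigenvalue below $\mu/2$ with probability at most $Ke^{-\mu/(8B)}$. Apply it to $\theta_t\theta_t'\mathbf 1\{d_t\le6\ell\}$ for $t\in S$. By symmetry, each term has mean at least $(b/2)I_K$. We get $\|M\|\le4/(bn)$ with high probability, so $\|A_j\|^2\le24p\ell/(bn)$. This proves the claim.

Take every $q_{ji}=q_0=C/\ell$ in Lemma 3. Then $\|A\|^2\le Tq_0$, and

$$
\mathrm{TV}^2\le CT^2e^{-c(\omega-2)^2\ell}.
$$

This tends to zero for large $\omega$. Now apply (8). □

### B.4 Comparison with Gaussian Compression (Theorem 5)

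*Proof.* Repeat B.2 with $\omega_T^2$ replaced by $\ell/(\rho-1)$. For small $\eta$, eventually $(n-K)/K\ge(1-\epsilon/2)(\rho-1)$.

A unit-norm combination $\theta$ of the rows in a block is standard Gaussian. By Hotelling's identity, $\theta'M\theta$ is a ratio of independent $\chi^2_K$ and $\chi^2_{n-K+1}$ variables. Both degrees of freedom are at least $T/\ell$. Chi-square tail bounds and polarization show that, with high probability, every block satisfies

$$
A_j'A_j\preceq qI_p,\qquad q:=\{(1-\epsilon)(\rho-1)\}^{-1}.
$$

The standard bounds on extreme singular values of Gaussian matrices give $\|A\|^2\le\|M\|\,\|\Theta^{\mathrm G}\|^2\le C$ with high probability. Lemma 3 yields

$$
\mathrm{TV}^2\le C\rho\,Te^{-p(\omega-2)^2/q}=T^{1-1/(1-\epsilon)+o(1)}\to0 .
$$

By (8), $R(\Theta^{\mathrm G})\ge(1-o_P(1))\,Q\{(\rho-1)/\ell\}^\beta$. Comparing with Theorem 3, which is proved in C.2, gives the result. □

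## Appendix C Upper Bound

### C.1 Risk of the Estimator (Proposition 6)

*Proof.* Along a subsequence, $m$ is constant and (2) holds with $n=T$, $K=K_-$, and $\alpha=\lim1/\rho$. Then $\alpha^m\le\epsilon(1-\alpha)$ and $\tau\sim(1-\alpha)bT$.

**Step 1: counting.** By Stirling's formula, a row has degree $d$ with probability $T^{-I(e^\lambda)+o(1)}$. By (3), the number of candidate blocks with all $p$ degrees equal to $d$ is binomial with mean $T^{\gamma+o(1)}$. Lemma 1(b) and Markov's inequality show that almost all of them are regular and separated. Thus $|\mathcal I|=T^{\gamma+o(1)}$ with high probability.

Each column belongs to $\mathcal C_r$ independently, with probability at least $c/(bT)$. Hence $|\mathcal C_0|$ and $|\mathcal C_1|$ are $T^{1-o(1)}$ with high probability.

Fix a matrix with these properties, with $K_T\ge K_-$, and with all degrees at most $\ell^5$. Each date then lies in at most $\ell^{O(1)}$ of the balls and columns used. All remaining bounds are uniform over $\mathcal P$.

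**Step 2: mixing.** We use the inequality of Volkonskii and Rozanov (1959). If $r$ complex variables of modulus at most one depend on successive time intervals separated by gaps of at least $j$, then the mean of their product differs from the product of their means by at most $16(r-1)\nu e^{-j/\nu}$. For $j\ge\ell^2$ and $r\le T$, this is $O(T^{-10})$.

Each $U_t(u)$ and each $e^{ia'y_k}$ is a product of unit-modulus factors over $\ell^{O(1)}$ dates. Two such variables have covariance $O(T^{-10})$ when their sets of dates are at least $\ell^2$ apart. Each variable is closer than that to at most $\ell^{O(1)}$ others. Consequently, for either family $\{V_j\}_{j\in\mathcal J}$ and any constants $c_j$,

$$
\operatorname{Var}\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}c_jV_j\Big)\le\frac{\ell^{O(1)}\max_j|c_j|^2}{|\mathcal J|}. \tag{9}
$$

**Step 3: known noise.** Let $\varphi$ and $\Phi$ be the characteristic functions of $x_1$ and $(x_1,\dots,x_p)$. Define $N_t$ like $\hat N_t$, with $\varphi$ in place of $\hat\varphi$. Fix $u$ with $|u|^2\le(1-2\epsilon)\omega_T^2$. Separation gives

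$$
\mathbb E\,U_t(u)=\Phi(u)N_t(u)+O(T^{-10}).
$$

The covariance bound implies $|\varphi(a)|\ge1-v|a|^2/2$. Every argument $a$ in $N_t(u)$ satisfies $|a|\le2\omega_T/\ell$, so $v|a|^2\le4\kappa_p/\tau\to0$. By Lemma 1(a) and the identity $\kappa_pe^{-\lambda}=\gamma$,

$$
-\log|N_t(u)|^2\le(1+\epsilon+o(1))\,\frac{v|u|^2\tau}d\le(1-\epsilon)\gamma\ell \tag{10}
$$

for large $T$. By (9), the average of $U_t(u)/N_t(u)$ over $\mathcal I$ estimates $\Phi(u)$ with mean squared error at most $T^{-\epsilon\gamma+o(1)}$.

**Step 4: estimated noise.** Up to $O(T^{-10})$, the numerator and denominator of $\hat\varphi(a)$ have means $\varphi(a)|\varphi(a)|^{2J_0}$ and $|\varphi(a)|^{2J_0}$. For $|a|\le2\omega_T/\ell$,

$$
|\varphi(a)|^{2J_0}\ge(1-2\kappa_p/\tau)^{bT}\ge c .
$$

By (9) and Chebyshev's inequality,

$$
\Pr\big(|\hat\varphi(a)-\varphi(a)|>T^{-\gamma/2}\big)\le T^{\gamma-1+o(1)} .
$$

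Each nonzero weight $w_s^{(t+j)}$ is determined by a sign, a depth, and the degree $d_s$. For our fixed $u$, only $O(\ell)$ distinct arguments $a$ therefore occur across all $t\in\mathcal I$. Outside an event of probability $T^{\gamma-1+o(1)}$, the error at all of them is at most $T^{-\gamma/2}$.

Each $N_t(u)$ has $\ell^{O(1)}$ nontrivial factors, all of modulus at least $1/2$. Hence $|\hat N_t/N_t-1|\le T^{-\gamma/2+o(1)}$ for every $t\in\mathcal I$. By (10),

$$
|1/\hat N_t-1/N_t|\le T^{-\epsilon\gamma/2+o(1)} .
$$

On the exceptional event, $|\hat\Phi(u)-\Phi(u)|\le2$. Since $\gamma<1$, we conclude that $\mathbb E|\hat\Phi(u)-\Phi(u)|^2\le T^{-c}$, uniformly in $u$.

**Step 5: inversion.** Plancherel's identity and Definition 1 give

$$
\mathbb E\|\hat f-f\|^2\le C\omega_T^{pD}T^{-c}+Q\{(1-2\epsilon)\omega_T^2\}^{-\beta}.
$$

Since $\omega_T^2\le C\ell$, the first term is at most $T^{-c}$ after decreasing $c$. □

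### C.2 Exact Minimax Risk (Theorem 3)

*Proof.* Fix $\epsilon\in(0,1/4)$. Proposition 2 and (8) give $R(\Theta_T)\ge(1-\epsilon-o_P(1))\,Q\omega_T^{-2\beta}$. Proposition 6 gives $R(\Theta_T)\le\{(1-2\epsilon)^{-\beta}+o(1)\}\,Q\omega_T^{-2\beta}$ with high probability, because $\omega_T^2\le C\ell$. Let $\epsilon\downarrow0$. □
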